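\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathrsfs}
\usepackage{cite}
\usepackage{amsmath, amssymb}

\newcommand\R{\mathbb{R}}
\newcommand\X{\mathscr{X}}
\newcommand\W{\mathbb{W}_2}
\newcommand\Mb{\mathbf{M}}
\newcommand\Ib{\mathbf{I}}
\newcommand\xb{\mathbf{x}}
\newcommand\yb{\mathbf{y}}
\newcommand\qb{\mathbf{q}}
\newcommand\db{\mathbf{d}}
\newcommand\bb{\mathbf{b}}
\newcommand\wb{\mathbf{w}}
\newcommand\bh{\widehat{\mathbf{b}}}
\newcommand\Ph{\widehat{\Phi}}
\newcommand\xib{\boldsymbol{\xi}}
\newcommand\Rc{\mathcal{R}_{\mathrm{ctr}}}
\newcommand\ec{\varepsilon_{\mathrm{ctr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Proof of the Approximate Wasserstein Bound for Contractive Perron--Frobenius Operator Matching
}
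\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof, with unchanged constants, of the main error bound of Ibrahim, Taheri, Chung, and Hadaegh for learned Perron--Frobenius (PF) operators. The bound controls the 2-Wasserstein distance between a learned and an exact flow on a convex invariant state space. It assumes a learned field that is continuously differentiable in the state, a uniformly bounded and uniformly positive definite $C^1$ metric, a contraction residual that is bounded above, and a bounded velocity error. We join the two endpoints by one family of learned trajectories, launched first from the segment between the initial states and then, as in the Alekseev--Gr\"obner construction, from the exact trajectory. One monotone quadratic form and one integration give the result. No Riemannian distance, geodesic, virtual system, or comparison lemma is used. The argument also avoids a step of the original proof that fails for state-dependent metrics. Convexity is unnecessary when the two input laws agree, and an example shows that some condition on the domain is needed when they differ.
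\end{abstract}

A fault diagnosis scheme that compares predicted state distributions needs a bound on the error of its predictor. Ibrahim, Taheri, Chung, and Hadaegh~\cite{ibrahim} learn such a predictor, a fault-indexed Perron--Frobenius (PF) operator, together with a contraction metric that may depend on state and time. Their main error bound~\cite[Thm.~5]{ibrahim} turns this metric into a 2-Wasserstein guarantee. It is derived from a robustness estimate for perturbed flows~\cite[Thm.~2]{ibrahim}, which carries most of the work and also underlies their detectability result.

The classical route to such estimates is a differential inequality for the Riemannian distance between a nominal and a disturbed trajectory. The inequality appears in~\cite{lohmiller} and is reused in, e.g.,~\cite{ncm}. Since the distance is an infimum over paths and need not be differentiable, justifying the inequality takes a separate argument, such as the first variation along minimizing geodesics~\cite{singh}. A comparison lemma and a conversion back to the Euclidean norm then follow. In the flow-matching literature, Benton, Deligiannidis, and Doucet~\cite{benton} instead use the Alekseev--Gr\"obner formula~\cite{alekseev,groebner}, with a Euclidean Lipschitz constant and a common initial law. Related bounds for learned flow maps are given in~\cite{boffi}, and refinements for Euclidean contraction in~\cite{baheri}.

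The difficulty with a state-dependent metric is that the certificate describes how the metric changes along \emph{learned} trajectories only. The proof in~\cite{ibrahim} follows the path-integral method~\cite{tutorial} and moves a path by a virtual system that contains a fraction of the disturbance. Along that system, the derivative of the metric has an additional term that the certificate does not control. Section~\ref{sec:gap} shows that the intermediate length estimate in~\cite{ibrahim} can fail for this reason.

In this work, we evaluate the metric along learned trajectories and nowhere else. The initial gap and the velocity error both enter as initial values of a single homogeneous linear equation, so one estimate handles both. The ingredients are classical. The monotone quadratic form and the transport of an initial segment come from contraction analysis~\cite{lohmiller} (see~\cite{pham} for an elementary account). Restarting one flow along another is the idea behind the Alekseev--Gr\"obner formula, which Brauer~\cite{brauer} combined with bounds on the variational equation, and~\cite{benton} is the closest Wasserstein argument. The final coupling step is the same as in~\cite{ibrahim}. What we add is the merging of the two constructions into one family, which removes the need for a separate contraction lemma or perturbation formula.

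We make three contributions. First, we prove~\cite[Thm.~5]{ibrahim} directly, with its implicit smoothness and domain conditions written out. The only result on differential equations that we cite is differentiability with respect to initial data. Second, we read off~\cite[Thm.~2]{ibrahim} and a version with a mean-square velocity error, under the same smoothness and domain conditions. Third, we give two examples, which concern the virtual system and the role of the domain.

\section{Preliminaries}
We fix a fault profile $\wb$ and the network parameters, and omit them from the notation. Let $\X\subseteq\R^n$ be a Borel set and let $T>0$. The learned field $\bh_\tau$ and the exact field $\bb_\tau$ define the flows
\begin{align*}
\partial_\tau\Ph_{\tau_0,\tau}(\xb)&=\bh_\tau\bigl(\Ph_{\tau_0,\tau}(\xb)\bigr), & \Ph_{\tau_0,\tau_0}(\xb)&=\xb,\\
\partial_\tau\Phi_{0,\tau}(\xb)&=\bb_\tau\bigl(\Phi_{0,\tau}(\xb)\bigr), & \Phi_{0,0}(\xb)&=\xb.
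\end{align*}
The velocity error is $\db_\tau:=\bb_\tau-\bh_\tau$, and $\Mb(\xb,\tau)$ is a symmetric matrix field, called the metric.

\begin{assumption}[Flows and smoothness]
\label{ass:main}
Both flows map $\X$ into $\X$ for $0\le\tau_0\le\tau\le T$. For some open $U\supseteq\X$, the field $\bh$ and its spatial Jacobian $D\bh$ are continuous on $U\times[0,T]$, and $\Mb$ is $C^1$ there. The field $\bb$ and the maps $\Phi_{0,\tau}$ are Borel, and each exact trajectory is absolutely continuous and solves its equation almost everywhere.
\end{assumption}

The two flows are part of the setting of~\cite{ibrahim}. The smoothness of $\bh$ and $\Mb$ is used there implicitly, when the metric and a family of trajectories are differentiated.

\begin{definition}[PF operators and 2-Wasserstein metric]
Let $\mathcal P_2(\X)$ be the set of Borel probability measures on $\X$ with finite second moment. We identify a density with its measure. For $T=1$, the learned and exact PF operators between the physical times $s$ and $t$ are the pushforwards
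\[
\widehat{\mathscr P}_{s,t}\,\rho:=(\Ph_{0,1})_\#\rho,
\qquad
\mathscr P_{s,t}\,\rho:=(\Phi_{0,1})_\#\rho .
\]
The distance $\W(\mu,\nu)$ is the infimum of $(\mathbb E\|\mathbf X-\mathbf Y\|^2)^{1/2}$ over all pairs with $\mathbf X\sim\mu$ and $\mathbf Y\sim\nu$.
\end{definition}

\begin{definition}[Contraction residual]
Let $\dot\Mb:=\partial_\tau\Mb+(\bh_\tau\cdot\nabla)\Mb$ be the derivative of the metric along the learned flow. For $\alpha\in\R$, set
\[
\Rc:=\dot\Mb+(D\bh_\tau)^\top\Mb+\Mb D\bh_\tau-2\alpha\Mb .
\]
We write $[\Rc]_+$ for this matrix with its negative eigenvalues replaced by zero, and $\|\cdot\|_F$ for the Frobenius norm.
\end{definition}

We use the following textbook fact~\cite[Ch.~V, Thm.~3.1]{hartman}, which involves neither the metric nor the exact flow. To have an open time domain, we extend $\bh$ by $\bh_0$ for $\tau<0$ and by $\bh_T$ for $\tau>T$.

\begin{lemma}[Differentiability in the initial data]
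\label{lem:ode}
If $\bh$ and $D\bh$ are continuous on $U\times\R$, then $\Ph_{\tau_0,r}(\xb)$ is $C^1$ in $(\tau_0,r,\xb)$ on its open domain of definition. Its partial derivatives in $\tau_0$ and in the coordinates of $\xb$ solve, as functions of $r$, the linear equation
\begin{equation}
\label{eq:var}
\partial_r\xib=D\bh_r\bigl(\Ph_{\tau_0,r}(\xb)\bigr)\,\xib .
\end{equation}
\end{lemma}

\section{Wasserstein Error of the Learned Operator}
For $T=1$, the next statement contains all the conclusions of~\cite[Thm.~5]{ibrahim}. The full-support hypothesis made there is not needed.

\begin{theorem}[Approximate Wasserstein bound]
\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $\X$ be convex. Suppose that, on $\X\times[0,T]$, one has $\underline m\Ib\preceq\Mb\preceq\overline m\Ib$ with $\underline m>0$, and that
\[
\ec:=\sup\bigl\|[\Rc]_+\bigr\|_F,
\qquad
\overline d:=\sup\|\db_\tau(\xb)\|
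\]
are finite. Define $\kappa:=\sqrt{\overline m/\underline m}$ and
\[
\tilde\alpha:=\alpha+\frac{\ec}{2\underline m},
\qquad
\tilde\delta_\tau:=\kappa\overline d\int_0^\tau e^{\tilde\alpha(\tau-r)}\,dr .
\]
Then
\begin{equation}
\label{eq:rate}
\dot\Mb+(D\bh_\tau)^\top\Mb+\Mb D\bh_\tau\preceq2\tilde\alpha\Mb ,
\end{equation}
and for all $\mu_0,\nu_0\in\mathcal P_2(\X)$ and $\tau\in[0,T]$,
\begin{equation}
\label{eq:main}
\begin{aligned}
&\W\bigl((\Ph_{0,\tau})_\#\mu_0,\,(\Phi_{0,\tau})_\#\nu_0\bigr)\\
&\qquad\qquad\le\kappa e^{\tilde\alpha\tau}\,\W(\mu_0,\nu_0)+\tilde\delta_\tau .
\end{aligned}
\end{equation}
In particular, for $T=1$ and densities $\rho_s,\eta_s\in\mathcal P_2(\X)$,
\begin{align}
\W\bigl(\widehat{\mathscr P}_{s,t}\rho_s,\mathscr P_{s,t}\eta_s\bigr)&\le\kappa e^{\tilde\alpha}\,\W(\rho_s,\eta_s)+\tilde\delta_1,\label{eq:op}\\
\W\bigl(\widehat{\mathscr P}_{s,t}\rho_s,\mathscr P_{s,t}\rho_s\bigr)&\le\tilde\delta_1.\label{eq:same}
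\end{align}
\end{theorem}

\begin{proof}
The chain $\Rc\preceq[\Rc]_+\preceq\ec\Ib\preceq(\ec/\underline m)\Mb$ gives~\eqref{eq:rate}.

Fix $\xb_0,\yb_0\in\X$ and $\tau$. Let $\yb$ run along the segment from $\xb_0$ to $\yb_0$ and then along the exact trajectory:
\[
\yb(\lambda):=
\begin{cases}
\yb_0+\lambda(\yb_0-\xb_0), & -1\le\lambda\le0,\\
\Phi_{0,\lambda}(\yb_0), & 0\le\lambda\le\tau .
\end{cases}
\]
Launch a learned trajectory from each $\yb(\lambda)$ at time $\lambda_+:=\max(\lambda,0)$, and set
\[
\qb(\lambda,r):=\Ph_{\lambda_+,r}\bigl(\yb(\lambda)\bigr),
\qquad
\xib:=\partial_\lambda\qb .
\]
The curve $\qb(\cdot,\tau)$ joins $\Ph_{0,\tau}(\xb_0)$ to $\Phi_{0,\tau}(\yb_0)$. It is absolutely continuous, because $\yb$ is and $\Ph$ is $C^1$. By Lemma~\ref{lem:ode} and the chain rule, for almost every $\lambda$ the vector $\xib(\lambda,\cdot)$ solves~\eqref{eq:var} along $\qb(\lambda,\cdot)$. Differentiating $\qb(\lambda,\lambda_+)=\yb(\lambda)$ in $\lambda$ gives its initial value,
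\begin{equation}
\label{eq:init}
\xib(\lambda,\lambda_+)=
\begin{cases}
\yb_0-\xb_0, & \lambda<0,\\
(\bb_\lambda-\bh_\lambda)\bigl(\yb(\lambda)\bigr), & \lambda>0 .
\end{cases}
\end{equation}
Since $\qb(\lambda,\cdot)$ is a learned trajectory in $\X$, \eqref{eq:var} and~\eqref{eq:rate} yield
\[
\partial_r\bigl(\xib^\top\Mb(\qb,r)\xib\bigr)\le2\tilde\alpha\,\xib^\top\Mb(\qb,r)\xib .
\]
Thus $e^{-2\tilde\alpha r}\xib^\top\Mb\xib$ is nonincreasing on $[\lambda_+,\tau]$, and the bounds on $\Mb$ give
\[
\|\xib(\lambda,\tau)\|\le\kappa e^{\tilde\alpha(\tau-\lambda_+)}\|\xib(\lambda,\lambda_+)\| .
\]
Integrating over $\lambda\in[-1,\tau]$ and inserting~\eqref{eq:init}, we obtain
\begin{equation}
\label{eq:point}
\begin{aligned}
&\|\Ph_{0,\tau}(\xb_0)-\Phi_{0,\tau}(\yb_0)\|\le\kappa e^{\tilde\alpha\tau}\|\xb_0-\yb_0\|\\
&\qquad+\kappa\int_0^\tau e^{\tilde\alpha(\tau-\lambda)}\bigl\|\db_\lambda\bigl(\Phi_{0,\lambda}(\yb_0)\bigr)\bigr\|\,d\lambda .
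\end{aligned}
\end{equation}
The last term is at most $\tilde\delta_\tau$. Now let $(\xb_0,\yb_0)$ be distributed according to any coupling of $\mu_0$ and $\nu_0$. Its image under the two flows couples the two pushforwards. Taking $L^2$ norms in~\eqref{eq:point} and then the infimum over couplings proves~\eqref{eq:main}. The case $\tau=1$ gives~\eqref{eq:op} and~\eqref{eq:same}.
\end{proof}

Freezing one argument in~\eqref{eq:point} shows that both flow maps grow at most linearly, so the pushforwards in Theorem~\ref{thm:main} belong to $\mathcal P_2(\X)$.

\subsection{Probability Flow and Mean-Square Error}
In~\cite{ibrahim}, the following estimate is proved first and the operator bound is deduced from it. Here it is a special case. Let $\mathbf F_{\wb_0}$ be the nominal closed-loop field and let $\mathbf v_{\wb}$ be the probability-flow field under the fault $\wb$.

\begin{corollary}[Contraction of probability flow]
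\label{cor:flow}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold on $[0,t]$ for $\bh=\mathbf F_{\wb_0}$ and $\bb=\mathbf v_{\wb}$, with $\Rc\preceq0$. Then the laws $\mu_t$ and $\nu_t$ of the two flows satisfy
\[
\W(\mu_t,\nu_t)\le\kappa e^{\alpha t}\W(\mu_0,\nu_0)+\kappa\overline d\int_0^te^{\alpha(t-r)}\,dr .
\]
\end{corollary}

\begin{proof}
Here $\ec=0$, so $\tilde\alpha=\alpha$ in~\eqref{eq:main}.
\end{proof}

The condition $\overline d<\infty$ is restrictive for probability flows, since the score of a Gaussian density is already unbounded. However, \eqref{eq:point} involves the error only along the exact trajectory.

\begin{corollary}[Mean-square velocity error]
\label{cor:l2}
Assume the hypotheses of Theorem~\ref{thm:main} except $\overline d<\infty$, and let $\nu_r:=(\Phi_{0,r})_\#\nu_0$. Then~\eqref{eq:main} holds with $\tilde\delta_\tau$ replaced by the possibly infinite quantity
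\[
\kappa\int_0^\tau e^{\tilde\alpha(\tau-r)}\|\db_r\|_{L^2(\nu_r)}\,dr .
\]
\end{corollary}

\begin{proof}
The derivation of~\eqref{eq:point} did not use $\overline d$. Apply Minkowski's integral inequality when taking its $L^2$ norm.
\end{proof}

This is the analogue of~\cite[Thm.~1]{benton} for a state-dependent metric and two different initial laws.

\subsection{Nonconvex State Spaces}
\label{sec:nonconvex}
Convexity served only to keep the initial segment inside $\X$. Hence the same-input bound~\eqref{eq:same}, for which we couple $\xb_0=\yb_0$, holds without it.

For different inputs, \cite{ibrahim} states no condition on $\X$, but its proof uses
\begin{equation}
\label{eq:domain}
\inf_{\mathbf c}\,\ell(\mathbf c)\le\sqrt{\overline m}\,\|\xb_0-\yb_0\|
\quad\text{for all }\xb_0,\yb_0\in\X .
\end{equation}
Here $\mathbf c$ ranges over the smooth paths in $\X$ from $\xb_0$ to $\yb_0$, and $\ell(\mathbf c):=\int(\mathbf c'^\top\Mb(\mathbf c,0)\mathbf c')^{1/2}\,d\lambda$. Theorem~\ref{thm:main} remains true with~\eqref{eq:domain} in place of convexity. Indeed, use $\mathbf c$ instead of the segment, so that $\xib(\lambda,0)=\mathbf c'(\lambda)$ for $\lambda<0$. The monotonicity of $e^{-2\tilde\alpha r}\xib^\top\Mb\xib$ bounds the integral over $[-1,0]$ by $\underline m^{-1/2}e^{\tilde\alpha\tau}\ell(\mathbf c)$, and the infimum over $\mathbf c$ gives~\eqref{eq:point}. Section~\ref{sec:domain} shows that the condition cannot simply be omitted.

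\section{Examples}
Neither example is needed for the proof above.

\subsection{The Virtual System and a State-Dependent Metric}
\label{sec:gap}
The proof of~\cite[Thm.~2]{ibrahim} moves a path by $\partial_\tau\qb=\bh_\tau(\qb)+\lambda\db$ for $\lambda\in[0,1]$, with $\db$ evaluated on the exact trajectory. It asserts that, for every initial path, the $\Mb$-length $V(\tau)$ satisfies
\begin{equation}
\label{eq:claimed}
V(\tau)\le e^{\alpha\tau}V(0)+\sqrt{\overline m}\,\overline d\int_0^\tau e^{\alpha(\tau-r)}\,dr .
\end{equation}
Take $\X=\R^2$, $\bh=0$, $\db=(0,1)^\top$, $\alpha=0$, and $\Mb=(2+\sin x_2)^2\Ib$. Then $\Rc=0$, $\overline m=9$, and $\overline d=1$. The initial path $(8\lambda,0)^\top$ evolves into $\lambda(8,\tau)^\top$, so
\[
V(\tau)=\sqrt{64+\tau^2}\int_0^1\bigl(2+\sin(\lambda\tau)\bigr)\,d\lambda .
\]
Thus $V(0)=16$ and $V(1)=\sqrt{65}\,(3-\cos1)>19.6$, whereas~\eqref{eq:claimed} would give $V(1)\le19$. The missing term is $\lambda(\db\cdot\nabla)\Mb$ in the derivative of the metric along $\qb$. Requiring the contraction inequality along all virtual trajectories would restore~\eqref{eq:claimed}, but Theorem~\ref{thm:main} shows that the final bound does not need this stronger hypothesis.

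\subsection{Necessity of a Condition on the Domain}
\label{sec:domain}
Take $\X=\{x\in\R:|x|>1\}$, $\bh=\bb=\operatorname{sign}(x)-x$, $\Mb=1$, and $\alpha=-1$. Then $\Rc=0$, $\overline d=0$, and $\kappa=1$. The common flow
\[
\Phi_{0,\tau}(x)=\operatorname{sign}(x)+e^{-\tau}\bigl(x-\operatorname{sign}(x)\bigr)
\]
is a diffeomorphism of $\X$, so it preserves full support. It is also the flow of a noiseless interpolant as in~\cite{ibrahim}, because $\Phi_{0,\tau}=(1-\beta_\tau)\mathrm{Id}+\beta_\tau\Phi_{0,1}$ with $\beta_\tau=(1-e^{-\tau})/(1-e^{-1})$. Dirac masses started at $\pm2$ are at distance $2+2e^{-\tau}$ at time $\tau$. For $\tau>0$, this exceeds the value $4e^{-\tau}$ on the right of~\eqref{eq:main}.

\section{Conclusion}
We proved the approximate Wasserstein bound of~\cite{ibrahim} with its original constants, under Assumption~\ref{ass:main} and on every state space that is convex or satisfies the path inequality~\eqref{eq:domain} used in the original proof. The argument differentiates one family of learned trajectories and integrates one estimate over its parameter. Because the disturbance appears only in the initial values of this family, the metric is never differentiated along a disturbed trajectory. The same pointwise inequality gives the probability-flow bound and its mean-square version.

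\end{document}
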